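# Identification of Stochastic Frontier Models through Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the folded normal stochastic frontier model, inefficiency is the absolute value of a latent normal variable that is correlated with the control functions. We ask whether this correlation can replace the parametric assumptions that separate inefficiency from noise, and we show that it can. We replace the absolute value by an unknown measurable function and leave the frontier and the scaling function unspecified. The noise has an unknown distribution whose mean, variance and skewness may be unknown functions of all the observables, subject to a finite-rank condition. When inefficiency is endogenous, one cross-section identifies the distribution of inefficiency and every technical efficiency score. The only exceptional transformation is the square, for which identification can indeed fail. We need no moment, smoothness or large-support conditions. We also give a consistent estimator of the scores, and show that the frontier cannot be estimated uniformly at a polynomial rate.

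## 1. Introduction

Producers who know something about their own inefficiency take it into account when they choose inputs. Several stochastic frontier models now allow for this (Amsler, Prokhorov and Schmidt, 2016, 2017; see Centorrino and Parmeter, 2026, for a review). Centorrino and Pérez-Urdiales (2023), henceforth CPU, obtain a likelihood in closed form by writing baseline inefficiency as the absolute value of a latent variable that is jointly normal with the first-stage errors. The device goes back to Schmidt and Lovell (1980). A Gaussian copula has the same structure, with a monotone function in place of the absolute value.

This literature treats endogeneity as a complication, and inherits the split between noise and inefficiency from the normal half-normal model of Aigner, Lovell and Schmidt (1977). The choices involved have economic content. In the folded normal model, for instance, baseline inefficiency is always uncorrelated with the first-stage errors, by symmetry. Normal noise attributes all conditional skewness to inefficiency, even in agriculture, where weather shocks are themselves skewed.

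We ask whether the endogeneity of inefficiency is enough to make the split. We keep the latent normal index of CPU and treat its transformation, which we call the *link*, as unknown. The frontier and the scaling function are also unknown. The noise may combine an arbitrary independent shock, an arbitrary control function, normal heteroskedasticity of unknown form, and skewed shocks whose frequency depends on the observables in an unknown way. It may therefore depend on the same variables as inefficiency, through all of its cumulants.

Our main result is that the distribution of inefficiency and the efficiency scores are identified whenever the index depends on the control functions and the link is not quadratic. Without a scaling function, both conditions are also necessary for a nonzero inefficiency term to be identified. Thus the folded normal term is identified, while its square is not. The frontier itself then follows from the usual control function argument. If inputs respond to inefficiency but not to noise, no excluded instrument is needed.

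We are not aware of an earlier cross-sectional result that allows such noise. Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) take the noise to be normal, and Florens, Simar and Van Keilegom (2020) take it to be symmetric. Parmeter, Wang and Kumbhakar (2017) use variables that shift mean inefficiency but are excluded from the frontier and from the mean of the noise. Tran and Tsionas (2015) dispense with instruments in a model with parametric errors. Ben-Moshe and Genesove (2025) identify a frontier with endogenous inputs from the supremum of output. When there is noise, they focus on panel data and fit a parametric distribution for inefficiency.

The closest results concern measurement error, because the control function is a noisy signal of the latent index. Suppose that the frontier is constant, the first stage is normal and the noise is independent of everything else. Our model is then, up to regularity conditions, a case of Schennach and Hu (2013), and we claim no novelty for it. Schennach (2013) treats Berkson errors with an instrument. Ben-Moshe, D'Haultfœuille and Lewbel (2017) allow a covariate to affect the outcome directly, but observe a separate measurement of the latent variable. Our difficulty is that the only signal is excluded neither from the frontier nor from the distribution of the noise.

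We resolve it by extending the conditional characteristic function of inefficiency to complex values of the index. A residue argument shows that the noise cannot move its zeros, and we then prove that these zeros determine the link. The use of Hadamard's factorization is borrowed from Cramér (1936) and from phase retrieval (see Jaming, 2014).

Section 2 presents the model and our results. Section 3 gives examples that mark their limits, and Section 4 concludes. All proofs are in Appendix A.

## 2. Statistical Model

Log output satisfies
$$
Y=m(X)+V-U,\qquad U=g(Z)\,U_0 ,
$$
where $X$ are inputs and $Z$ are environmental variables, possibly absent. The functions $m$ and $g>0$ are unknown and measurable. The first stage is
$$
X=W\gamma_X+\eta_X,\qquad Z=W\gamma_Z+\eta_Z ,
$$
where a variable common to $X$ and $Z$ appears only in the second equation. We take $\gamma=(\gamma_X,\gamma_Z)$ to be identified, for instance by least squares. Then $\eta=(\eta_X',\eta_Z')'$ is a known function of $T=(X,Z,W)$. It need not be normal, and $W$ may consist of a constant alone. We write $Y^*=m(X)+V$ for output in the absence of inefficiency.

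**Assumption 2.1.** *$U_0=h(U^*)$ and $U^*=a'\eta+\xi$, where $\xi\sim N(0,1)$ is independent of $(T,V)$. The link $h:\mathbb R\to[0,\infty)$ is measurable, with essential infimum zero.*

The last condition says that producers can come arbitrarily close to the frontier. In the notation of CPU, the folded normal model is
$$
a=\frac{D_\eta^{-1}C_\eta^{-1}\rho_U}{\sqrt{1-\rho_U'C_\eta^{-1}\rho_U}},\qquad h(y)=\sigma_U\sqrt{1-\rho_U'C_\eta^{-1}\rho_U}\;|y| ,
$$
where $C_\eta$ and $D_\eta$ contain the correlations and standard deviations of $\eta$. Thus $a\ne0$ exactly when their dependence parameter $\rho_U$ is nonzero. Monotone links generate every marginal distribution of $U_0$ with lower endpoint zero.

**Assumption 2.2.** *There are $J<\infty$, $t_0>0$, real measurable functions $k_j$, and continuous complex functions $\psi_j$ with $\psi_j(0)=0$, such that almost surely*
$$
E\left[e^{itV}\mid T\right]=\exp\Big\{\sum_{j=1}^Jk_j(T)\,\psi_j(t)\Big\},\qquad |t|<t_0 .
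$$

None of $J$, $t_0$, $k_j$ and $\psi_j$ is known. The assumption holds for any finite sum of conditionally independent terms of the following kinds:

- an arbitrary function of $T$, such as a control function;
- a shock with an arbitrary distribution, independent of $T$;
- a normal shock whose variance is an arbitrary function of $T$;
- an independent Lévy process evaluated at a time that depends on $T$.

An example of the last kind is a Poisson number of crop losses, with an unknown size distribution and a frequency that depends on the farm's characteristics. The noise in CPU is a linear control function plus an independent normal shock.

We say that the noise is of *polynomial type* if the exponent in Assumption 2.2 has the form $\psi_0(t)+\sum_{j=1}^J k_j(T)(it)^j$. Sums of terms of the first three kinds are of this type.

**Assumption 2.3.** *Write $a=(a_X',a_Z')'$. One of the following holds:*

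*(a) $a\neq0$, and $\eta$ has a Lebesgue density conditional on $Z$;*

*(b) $a_X\ne0$, and $\eta_X$ has a Lebesgue density conditional on $(Z,W)$.*

This assumption says that inefficiency is endogenous. The supports of the densities may be arbitrarily small. Part (b) allows the instruments to be discrete or absent.

### 2.1. Identification

A *structure* consists of $(m,g,a,h)$ and a conditional distribution of $V$ that satisfy Assumptions 2.1 and 2.2. A feature is *identified* if it is shared by all structures that generate the true distribution of $(Y,T)$. Assumption 2.3 is imposed on the true structure only. A rival structure may have exogenous inefficiency, or none, and it has its own $J$, $k_j$ and $\psi_j$.

A function is *quadratic* if it equals a polynomial of degree at most two almost everywhere. For a link, this means $h(y)=c(y-y_0)^2$ with $c\ge0$.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

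*(i) If Assumption 2.3 holds and $h$ is not quadratic, the conditional distribution of $(Y^*,U)$ given $T$ is identified. Under Assumption 2.3(a), $a$ and the product $g(z)h(y)$ are also identified, up to the reflection $(a,h(y))\mapsto(-a,h(-y))$.*

*(ii) If $g\equiv1$, and either $a=0$ or $h$ is quadratic, the distribution of $(Y,T)$ is also generated by a structure with $U=0$.*

*(iii) If all structures are required to have noise of polynomial type, Part (i) also holds for $h(y)=c(y-y_0)^2$ with $c>0$.*

CPU show that the sign of $\rho_U$ is not identified, and study local identification within their parametric family. Under Assumption 2.3(a), Part (i) shows that this sign is the only ambiguity in $\rho_U$, globally and within our larger model. It also shows that the absolute value and the normality of the noise are refutable restrictions.

The frontier is recovered from the distribution of $(Y^*,T)$. If the model imposes $E[V\mid X]=0$, then $m(X)=E[Y^*\mid X]$, and under Assumption 2.3(b) no excluded instrument is used. If it imposes $E[V\mid T]=\lambda(\eta)$ and $E[V]=0$, then $m(X)+\lambda(\eta)=E[Y^*\mid T]$. This determines $m$ provided no nonconstant function of $X$ is almost surely equal to a function of $\eta$, as in Newey, Powell and Vella (1999).

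The theorem rests on a property of the functions
$$
F_t(x)=E\,e^{ith(x+\xi)},\qquad \tilde F_t(x)=E\,e^{it\tilde h(x+\xi)} .
$$

**Proposition 2.1.** *Let $h,\tilde h:\mathbb R\to\mathbb R$ be measurable, let $r\in\mathbb R$, and let $\mathcal X\subset\mathbb R$ have an accumulation point in $\mathbb R$. Suppose that*
$$
F_t(x)=e^{\Lambda(x,t)}\tilde F_t(rx),\qquad \Lambda(x,t)=\sum_{j=1}^Jq_j(x)\psi_j(t),\qquad x\in\mathcal X,\ |t|<t_0, \tag{1}
$$
*where the $q_j$ are arbitrary and the $\psi_j$ are continuous with $\psi_j(0)=0$. Then $r=\pm1$ and $h(y)-\tilde h(ry)$ is constant almost everywhere, in each of the following cases:*

*(i) $h$ is not quadratic;*

*(ii) $h$ is a polynomial of degree exactly two, and $\Lambda(x,t)-\Lambda(x',t)$ is a polynomial in $t$ for all $x,x'\in\mathcal X$.*

The proposition does not require $h$ to be bounded below. This lets us relax the conditional independence of the two error components, which CPU also maintain.

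**Proposition 2.2.** *Let $V=\kappa\xi+V_1$, where $\kappa$ is unknown and $V_1$ takes the place of $V$ in Assumptions 2.1 and 2.2. Restrict all links to be even. If Assumption 2.3(a) holds and $h$ is not quadratic, then the conditional distribution of $(Y^*,U)$ given $T$ is identified, and $(a,\kappa)$ is identified up to a common sign.*

### 2.2. Estimation

We return to $\kappa=0$. We observe an iid sample $(Y_l,T_l)$, $l=1,\dots,n$, and have a first-stage estimator $\hat\gamma\to_p\gamma_0$.

**Assumption 2.4.** *The true structure belongs to a compact metric space $\Theta$ of structures. For each value of $T$, the conditional distribution of $U$ is weakly continuous in $(\theta,\gamma)$, and $Y^*$ has a conditional density $f_{\theta,\gamma}(\cdot\mid T)$ that is continuous in $(\theta,\gamma)$ in the $L^1$ norm.*

For a primitive example, fix $K\geq2$ and let $V=\lambda(\eta)+s(T)N+V_0$. Here $N$ is standard normal, and $N$, $V_0$ and $T$ are independent. Impose the following conditions:

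- $m,\lambda,s,\log g$ and $h$ are $K$-Lipschitz and bounded by $K$ at the origin;
- $s\ge1/K$, $|a|\le K$ and $EV_0^2\le K$;
- $h$ vanishes somewhere in $[-K,K]$.

By the Arzelà–Ascoli and Prokhorov theorems, this class $\Theta_K$ satisfies Assumption 2.4 under locally uniform convergence of the functions and weak convergence of the distribution of $V_0$.

Let $\chi_{\theta,\gamma}(t\mid T)$ be the conditional characteristic function of $Y$ implied by the model. In the spirit of Bierens and Wang (2012), let $\hat\theta$ minimize $Q_n(\theta,\hat\gamma)$ over $\Theta$, where
$$
Q_n(\theta,\gamma)=\int\Big|\frac1n\sum_{l=1}^ne^{i\upsilon'T_l}\big\{e^{itY_l}-\chi_{\theta,\gamma}(t\mid T_l)\big\}\Big|^2\,d\mu(t,\upsilon)
$$
and $\mu$ is a standard normal distribution. We state consistency in Section 2.3. First we record a limit on the precision of every estimator.

**Proposition 2.3.** *Fix $a$ with $|a|\le K$, and any distribution of $T$. For each $n\ge2$ there are two structures in $\Theta_K$ with this $a$, with $E[V\mid T]=0$ and with even, non-quadratic links, such that:*

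*(i) their frontiers differ by the constant $1/(4\log n)$;*

*(ii) the total variation distance between their samples of size $n$ is $O(1/n)$.*

Hence no estimator of the frontier has error $o_P(1/\log n)$ uniformly over $\Theta_K$. Logarithmic bounds are familiar from boundary estimation with normal errors (Goldenshluger and Tsybakov, 2004). Parametric restrictions therefore remain useful for precision, even where identification does not need them.

### 2.3. Technical Efficiency

The Battese and Coelli (1988) score implied by $(\theta,\gamma)$ is
$$
TE_{\theta,\gamma}(y,T)=\frac{\int e^{-u}f_{\theta,\gamma}(y+u\mid T)\,dP_{\theta,\gamma}(u\mid T)}{\int f_{\theta,\gamma}(y+u\mid T)\,dP_{\theta,\gamma}(u\mid T)}, \tag{2}
$$
where $P_{\theta,\gamma}(\cdot\mid T)$ is the conditional distribution of $U$. We set the score equal to one where the denominator vanishes. Let $TE=E[e^{-U}\mid Y,T]$ be the true score, and $P$ the true distribution of $(Y,T)$.

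**Theorem 2.2.** *If Assumptions 2.1–2.4 hold and $h$ is not quadratic, then*
$$
\int\big|TE_{\hat\theta,\hat\gamma}-TE\big|\,dP\to_p0 .
$$

## 3. Examples

Three examples show why the remaining restrictions cannot simply be removed. In each of them $g\equiv1$.

*The latent shock.* Suppose that $\xi$ is the sum of a normal variable and an independent uniform variable on $[0,1]$, and that $h$ has period one. Then $U$ is independent of $T$ even when $a\ne0$, and it can be absorbed into the noise. Normality of $\xi$ leaves the marginal distribution of inefficiency free, but it is a substantive restriction on how inefficiency depends on $\eta$.

*The noise.* Suppose that we allowed noise components $s(T)V_0$ with both $s$ and the distribution of $V_0$ unrestricted. The lognormal term $U=e^{a'\eta}e^{\xi}$ has this form, so it could be absorbed into the noise. Assumption 2.2 does not cover general scale families.

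*Dependent errors.* Since $|y|=2\max(y,0)-y$, we have
$$
V-|U^*|=(V+U^*)-2\max(U^*,0).
$$
The folded normal model is thus observationally equivalent to a model with correlated errors and a positive fraction of fully efficient producers. Proposition 2.2 therefore needs some restriction on the link, such as evenness.

## 4. Conclusions

A latent normal index was introduced into endogenous frontier models to make the likelihood tractable. We have shown that it also separates inefficiency from noise without a parametric form for either, unless its link is quadratic.

Our results concern identification and consistency. We have not studied the computation or the finite-sample behavior of the estimator, and we do not have an upper bound that matches Proposition 2.3. It would also be useful to know which other distributions of the latent shock share the property in Proposition 2.1.

## Appendix A. Main Proofs

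### A.1. Preliminary results

The Fourier transform is $\hat u(\omega)=\int e^{i\omega y}u(y)\,dy$, and $\phi$ is the standard normal density. We use three classical facts. See Levin (1996) for the first and Koosis (1998) for the others.

- **Hadamard.** If two nonzero entire functions of order at most two have the same zeros, with multiplicities, their ratio is $e^P$ for a polynomial $P$ of degree at most two.
- **Paley–Wiener and Fatou.** Let $b>0$, and let $v(\omega)$ and $e^{b\omega}v(\omega)$ be in $L^2$. Then $w\mapsto(2\pi)^{-1}\int e^{-i\omega w}v(\omega)\,d\omega$ is holomorphic on $0<\operatorname{Im}w<b$. Its nontangential limits on the lower and upper edges exist a.e., and equal the inverse transforms of $v$ and $e^{b\omega}v$, respectively. This follows from the half-plane case by splitting the integral at zero.
- **Luzin–Privalov.** A holomorphic function on a strip that has nontangential limit zero a.e. on one edge vanishes identically.

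Call a function *log-quadratic* if it equals $e^P$ a.e., for a complex polynomial $P$ of degree at most two. For measurable $f$ with $|f|=1$, define
$$
L_f(z)=\int e^{zy}f(y)\phi(y)\,dy .
$$
This function is entire, and $|L_f(z)|\le e^{(\operatorname{Re}z)^2/2}$. Since $L_f(i\omega)$ is the Fourier transform of $f\phi$, it is square integrable in $\omega$ and not identically zero.

Moreover, $f$ is log-quadratic if and only if $L_f$ is. One direction is a Gaussian integral. For the other, a square-integrable log-quadratic function of $\omega$ has a quadratic coefficient with negative real part, so its inverse transform is again a Gaussian integral.

**Lemma A.1.** *Let $h$ be real and measurable.*

*(i) If $e^{ih/n}$ is a.e. constant for all large integers $n$, then $h$ is a.e. constant.*

*(ii) If $e^{ith}$ is log-quadratic for all $t$ in a nonempty open interval, then $h$ is quadratic.*

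*Proof.* (i) For $y,y'$ outside one null set, $h(y)-h(y')\in2\pi n\mathbb Z$ for all large $n$. Hence $h(y)=h(y')$.

(ii) The values of $t$ with this property form an additive group that contains an interval, so they fill $\mathbb R$. Write $e^{ih/n}=c_ne^{ip_n}$, where $p_n$ is a real polynomial of degree at most two with $p_n(0)=0$. Taking $n$th powers shows that $e^{i(np_n-p_1)}$ is constant, so $p_n=p_1/n$. Now apply (i) to $h-p_1$. ∎

**Lemma A.2.** *Let $|f|=|\tilde f|=1$, let $r\neq0$ be real, and suppose that*
$$
L_f(z)=e^{Az^2+Bz+C}L_{\tilde f}(rz),\qquad z\in\mathbb C,
$$
*for complex $A,B,C$ with $A\ne0$. Then $f$ is log-quadratic.*

*Proof.* The relation shows that $f$ is log-quadratic if and only if $\tilde f$ is. Exchanging them replaces $A$ by $-A/r^2$, so we may assume $\operatorname{Re}A\ge0$. For real $\epsilon$ and $\omega$ with $|\epsilon|<1$,
$$
|L_f((\epsilon+i)\omega)|\le M\exp\Big\{\Big[-(1-\epsilon^2)\operatorname{Re}A-2\epsilon\operatorname{Im}A+\tfrac12r^2\epsilon^2\Big]\omega^2+M|\omega|\Big\},
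$$
where $M$ is a constant.

If $\operatorname{Re}A>0$, put $\epsilon_0=0$. Otherwise $\operatorname{Im}A\ne0$, and we choose $\epsilon_0$ with the same sign as $\operatorname{Im}A$ and with $0<|\epsilon_0|<\min(1,2|\operatorname{Im}A|/r^2)$. In both cases the bracket is negative at $\epsilon_0$, and nonpositive between $0$ and $\epsilon_0$. Let $\Gamma$ be the line $\{(\epsilon_0+i)\omega:\omega\in\mathbb R\}$.

Let $\phi_\delta$ be the $N(0,\delta)$ density. By Fourier inversion,
$$
\big((f\phi)*\phi_\delta\big)(y)=\frac1{2\pi i}\int_{i\mathbb R}e^{-zy+\delta z^2/2}L_f(z)\,dz .
$$
Between $i\mathbb R$ and $\Gamma$ we have $|e^{\delta z^2/2}|\le e^{-\delta(1-\epsilon_0^2)\omega^2/2}$, while the other factors grow at most exponentially. By Cauchy's theorem we may integrate over $\Gamma$ instead.

On $\Gamma$, $|L_f|\le M'e^{-c\omega^2}$ for some $c>0$. Let $\delta\downarrow0$. The left side converges in $L^1$, and the right side converges pointwise by dominated convergence. Thus
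$$
f(y)\phi(y)=\frac1{2\pi i}\int_\Gamma e^{-zy}L_f(z)\,dz\quad\text{a.e.}
$$
The right side is an entire function of $y$, bounded by $M''e^{M''|y|^2}$. Hence $f$ agrees a.e. with an entire function of order at most two. Since $|f|=1$ on $\mathbb R$, this extension satisfies $f(w)\overline{f(\bar w)}=1$ on $\mathbb C$, so it has no zeros. By Hadamard's theorem it is log-quadratic. ∎

### A.2. Proof of Proposition 2.1

Put $f_t=e^{ith}$ and $L_t=L_{f_t}$, and define $\tilde f_t$ and $\tilde L_t$ in the same way. The formula $F_t(z)=e^{-z^2/2}L_t(z)$ extends $F_t$ to an entire function of order at most two. By dominated convergence it is jointly continuous in $(t,z)$, and $F_0\equiv1$. The same holds for $\tilde F_t$.

*Step 1: $F_t$ and $\tilde F_t(r\,\cdot)$ have the same zeros.* Let $\mathbb D$ be an open disc centered at an accumulation point of $\mathcal X$. Reduce $t_0$ so that both functions are within $1/4$ of one on the closure of $\mathbb D$ for $|t|<t_0$. Then
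$$
R_t(z)=F_t(z)/\tilde F_t(rz)
$$
is meromorphic on $\mathbb C$. Its principal logarithm $G_t$ is holomorphic on $\mathbb D$, is continuous in $t$ for the supremum norm, and satisfies $G_0=0$.

For $x\in\mathcal X\cap\mathbb D$, equation (1) and continuity in $t$ give $G_t(x)=\Lambda(x,t)$. The restrictions of the $G_t$ to $\mathcal X\cap\mathbb D$ therefore span a space of dimension at most $J$. By the identity theorem, so do the $G_t$ themselves. Since $R_t'/R_t=G_t'$ on $\mathbb D$, the meromorphic functions $R_t'/R_t$ on $\mathbb C$ span a finite-dimensional space $\mathcal V$.

Give $\mathcal V$ the supremum norm on a closed disc inside $\mathbb D$. By Cauchy's estimates, $t\mapsto R_t'/R_t$ is continuous in this norm. For any $z_0\in\mathbb C$, the residue at $z_0$ is a linear functional on $\mathcal V$, and it is continuous because $\mathcal V$ is finite-dimensional. Therefore
$$
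t\mapsto\operatorname{Res}_{z_0}(R_t'/R_t)
$$
is continuous. It is integer-valued, being the order of $R_t$ at $z_0$, and it vanishes at $t=0$. Hence it vanishes for all $|t|<t_0$.

Thus $R_t$ has no zeros or poles. By Hadamard's theorem, $G_t$ is a polynomial of degree at most two, and $R_t=e^{G_t}$ on $\mathbb C$. Equivalently,
$$
L_t(z)=e^{A(t)z^2+B(t)z+C(t)}\,\tilde L_t(rz),\qquad z\in\mathbb C,\ |t|<t_0. \tag{A.1}
$$
The coefficients are continuous, with $A(0)=(1-r^2)/2$ and $B(0)=0$. Also $B(-t)=\overline{B(t)}$, since $G_{-t}=\overline{G_t}$ at real points.

In Steps 2–4 we assume that $h$ is not quadratic.

*Step 2: $r=\pm1$ and $A\equiv0$.* If $r=0$, then (A.1) makes every $L_t$, and hence every $f_t$, log-quadratic. This contradicts Lemma A.1(ii), so $r\ne0$.

If $A$ is not identically zero, it is nonzero on an interval. Lemmas A.2 and A.1(ii) then give the same contradiction. Hence $A\equiv0$, and $A(0)=0$ gives $r^2=1$. Replacing $\tilde h(y)$ by $\tilde h(ry)$, we may assume $r=1$.

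Write $B=b_0+ib_1$, $u_t=f_t\phi$ and $\tilde u_t=\tilde f_t\phi$. On the imaginary axis, (A.1) becomes
$$
e^{b_1(t)\omega}\,\hat u_t(\omega)=e^{C(t)}e^{ib_0(t)\omega}\,\hat{\tilde u}_t(\omega). \tag{A.2}
$$
The right side is the Fourier transform of $e^{C(t)}\tilde u_t(y-b_0(t))$.

*Step 3: $b_1\equiv0$.* Suppose not. Since $b_1$ is odd and continuous, $I=\{t:b_1(t)>0\}$ is open and nonempty. For $t\in I$, (A.2) shows that $\hat u_t$ and $e^{b_1(t)\omega}\hat u_t$ are both in $L^2$. Therefore $u_t$, and with it $f_t=u_t/\phi$, extends holomorphically to the strip
$$
S_t=\{w:0<\operatorname{Im}w<b_1(t)\}.
$$
The boundary values of $f_t$ on the lower edge are $e^{ith}$. On the upper edge, for a.e. $y$,
$$
|f_t(y+ib_1(t))|=|e^{C(t)}|\,\frac{\phi(y-b_0(t))}{|\phi(y+ib_1(t))|}=c_t\,e^{b_0(t)y},\qquad c_t>0. \tag{A.3}
$$

Fix $t\in I$. Consider the numbers $s=jt/l$, with integers $0<j<l$, for which $0<b_1(s)<b_1(t)$. Because $b_1$ is continuous and $b_1(0)=0$, the corresponding heights $b_1(s)$ are dense in $(0,b_1(t))$.

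For each such $s$, the functions $f_t^{\,j}$ and $f_s^{\,l}$ are holomorphic on $S_s$ and have the same boundary values $e^{ijth}$ on the real line. By the Luzin–Privalov theorem they coincide on $S_s$. The upper edge of $S_s$ lies inside $S_t$, where $f_t$ is continuous. Applying (A.3) to $s$, we find that $\log|f_t(y+ib_1(s))|$ is affine in $y$.

Take a disc in $S_t$ on which $f_t$ has no zeros. There,
$$
\operatorname{Re}(\log f_t)''(y+ib)=\partial_y^2\log|f_t(y+ib)| .
$$
This vanishes for a dense set of heights $b$, and hence everywhere in the disc. A holomorphic function with zero real part is constant, so $\log f_t$ is a polynomial of degree at most two on the disc. By the identity theorem, $f_t$ is log-quadratic on $S_t$, and so is its boundary function $e^{ith}$. This holds for every $t\in I$, which contradicts Lemma A.1(ii).

*Step 4: conclusion in case (i).* Equation (A.2) now gives $u_t(y)=e^{C(t)}\tilde u_t(y-b_0(t))$ a.e. Taking moduli, $\phi(y)$ is proportional to $\phi(y-b_0(t))$, so $b_0(t)=0$. Hence $e^{it(h-\tilde h)}$ is a.e. constant for every $|t|<t_0$. By Lemma A.1(i), $h-\tilde h$ is a.e. constant.

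*Step 5: case (ii).* If $h(y)=p(y)+\text{const}$ with $p(y)=\alpha y^2+\beta y$, a Gaussian integral gives
$$
F_t(z)=F_t(0)\exp\Big\{\frac{it\,p(z)}{1-2it\alpha}\Big\}. \tag{A.4}
$$
Here $\alpha\ne0$. If $r\ne0$, then (A.1) and Lemma A.1(ii) show that $\tilde h$ is quadratic as well, and we define $\tilde p$ and $\tilde\alpha$ accordingly. If $r=0$, put $\tilde p=0$ and $\tilde\alpha=0$. For $x,x'\in\mathcal X\cap\mathbb D$,
$$
\Lambda(x,t)-\Lambda(x',t)=\frac{it\{p(x)-p(x')\}}{1-2it\alpha}-\frac{it\{\tilde p(rx)-\tilde p(rx')\}}{1-2it\tilde\alpha}.
$$
The left side is a polynomial in $t$, so the rational function on the right has no pole. A pair with $p(x)\ne p(x')$ forces $\tilde\alpha=\alpha$. The numerators must then agree for every pair. Thus $p(x)-\tilde p(rx)$ is constant on an infinite set, and hence on $\mathbb R$. Its quadratic coefficient $\alpha(1-r^2)$ vanishes, so $r=\pm1$. ∎

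### A.3. Proof of Theorem 2.1

*Parts (i) and (iii).* Let tildes denote a rival structure with the same distribution of $(Y,T)$. We use the following notation.

- Under Assumption 2.3(a), put $S=Z$, $\eta_1=\eta$, $a_1=a$ and $H(y)=g(Z)h(y)$.
- Under Assumption 2.3(b), put $S=(Z,W)$, $\eta_1=\eta_X$, $a_1=a_X$ and $H(y)=g(Z)h(a_Z'\eta_Z+y)$.

In both cases $H$ is a fixed function given $S$, and $U=H(a_1'\eta_1+\xi)$ with $a_1\ne0$. The function $H$ is quadratic exactly when $h$ is, and then it has the same degree. Define $\tilde a_1$ and $\tilde H$ in the same way, and form $F_t$ and $\tilde F_t$ from $H$ and $\tilde H$.

The two conditional characteristic functions of $-Y$ agree almost surely:
$$
E[e^{-itY^*}\mid T]\,F_t(a_1'\eta_1)=E[e^{-it\tilde Y^*}\mid T]\,\tilde F_t(\tilde a_1'\eta_1),\qquad t\in\mathbb R. \tag{A.5}
$$
For small $t$, the ratio of the two conditional expectations has the form in Assumption 2.2, with at most $J+\tilde J+1$ terms. The additional term comes from $m-\tilde m$. Under the restriction in Part (iii), the ratio is of polynomial type.

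Fix a value of $S$ outside a null set. Since $\eta_1$ has a conditional density, there is a set $\mathcal E$ of positive Lebesgue measure with the following property. Each $\eta_1\in\mathcal E$ arises from some value of $T$, compatible with $S$, at which (A.5) and both noise representations hold. Select one such value for each $\eta_1\in\mathcal E$. No measurability of this selection is needed.

Let $d$ be any vector with $a_1'd=1$. By Fubini's theorem, some line $\{\eta_0+xd:x\in\mathbb R\}$ meets $\mathcal E$ in an uncountable set. Choose $\eta_0$ on this line so that $a_1'\eta_0=0$. Proposition 2.1 then applies to $H$ and $\tilde H(\tilde a_1'\eta_0+\cdot)$, with $r=\tilde a_1'd$.

It follows that $\tilde a_1'd\in\{-1,1\}$ on the connected set $\{d:a_1'd=1\}$. Hence $\tilde a_1=ra_1$ for a single $r\in\{-1,1\}$. In particular $\tilde a_1'\eta_0=0$, and the proposition also gives
$$
\tilde H(ry)=H(y)+c(S)\quad\text{for a.e. }y. \tag{A.6}
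$$
Both $H$ and $\tilde H$ have essential infimum zero, so $c(S)=0$. Since $\xi$ is symmetric, $U$ and $\tilde U$ have the same conditional distribution. The claim about $a$ and $g(z)h(y)$ follows as well.

It remains to cancel the common factor $F_t(a_1'\eta_1)$ in (A.5). For each $t$ and $S$, the function $F_t$ is entire and not identically zero, so it has countably many zeros. As $a_1'\eta_1$ has a density given $S$, we have $F_t(a_1'\eta_1)\neq0$ almost surely. By Fubini's theorem, almost surely this holds for a.e. $t$. The conditional characteristic functions of $Y^*$ and $\tilde Y^*$ then agree for a.e. $t$, and hence for all $t$ by continuity. Finally, $Y^*$ and $U$ are independent given $T$, so their joint conditional distribution is identified.

*Part (ii).* If $a=0$, then $\log E[e^{-itU}\mid T]$ is, near zero, a continuous function of $t$ alone. If $h$ is quadratic, (A.4) shows that it is the sum of such a function and of $p(a'\eta)$ times another. In either case $\tilde V=V-U$ satisfies Assumption 2.2. Together with $\tilde m=m$ and $\tilde h=0$, it generates the same data. ∎

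### A.4. Proof of Proposition 2.2

Since $\xi=U^*-a'\eta$, we can write
$$
Y=\{m(X)-\kappa a'\eta+V_1\}-H(U^*),\qquad H(y)=g(Z)h(y)-\kappa y .
$$
The term in braces satisfies Assumption 2.2 and is independent of $\xi$ given $T$. The function $H$ is not quadratic. The argument leading to (A.6) did not use a lower bound on $H$, so it gives $\tilde a=\pm a$.

Changing the sign of the rival's latent shock if necessary, we may take $\tilde a=a$. Then
$$
\tilde g(Z)\tilde h(y)-\tilde\kappa y=g(Z)h(y)-\kappa y+c(Z)\quad\text{for a.e. }y.
$$
Odd parts give $\tilde\kappa=\kappa$, and essential infima then give $c(Z)=0$. The cancellation argument in Section A.3 identifies the conditional distribution of the term in braces. Since $Y^*$ equals that term plus $\kappa U^*$, the conditional distribution of $(Y^*,U)$ is identified. ∎

### A.5. Proof of Proposition 2.3

Let $\epsilon=1/(4\log n)$, $g\equiv1$ and $h_0(y)=\sqrt{1+y^2}-1$. Let $N$ be standard normal and $\vartheta$ uniform on $[0,2\pi]$, independent of each other and of $(T,\xi)$. Consider the structures
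$$
\begin{aligned}
&m=0, && V=N+\epsilon\cos\vartheta, && h=h_0;\\
&m=\epsilon, && V=N, && h(y)=h_0(y)+\epsilon\{1-\cos(y/\epsilon)\}.
\end{aligned}
$$
Both links are even, nonnegative, 2-Lipschitz, zero at the origin and not quadratic.

Fix $x=a'\eta$. Let $c_j(v,y)$ be the $j$th Fourier coefficient of
$$
\vartheta\mapsto\phi\big(v+h_0(y)-\epsilon\cos\vartheta\big)\,\phi(y-x).
$$
For real $y$ and $j\ne0$, two integrations by parts give $|c_j(v,y)|\le Mj^{-2}\phi(y-x)$. We may therefore integrate the Fourier series term by term. The two conditional densities of $Y$ satisfy
$$
p_1(v)-p_0(v)=\sum_{j\ne0}\int c_j(v,y)\,e^{ijy/\epsilon}\,dy .
$$

On $|\operatorname{Im}y|\le1/2$, the function $h_0$ is holomorphic with $|h_0'|\le1$, so $|\operatorname{Im}h_0|\le1/2$. Move the $j$th integral to the line $\operatorname{Im}y=\operatorname{sign}(j)/2$. The Gaussian decay of $\phi(y-x)$ justifies the shift. Using $|\phi(v+ib)|=e^{b^2/2}\phi(v)$, we obtain
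$$
\int|p_1-p_0|\,dv\le e^{1/4}\sum_{j\ne0}e^{-|j|/(2\epsilon)}=\frac{2e^{1/4}}{n^2-1},
$$
uniformly in $x$. The total variation distance between the two samples is therefore at most $e^{1/4}n/(n^2-1)$. ∎

### A.6. Proof of Theorem 2.2

Let $\mathcal G$ be a compact neighborhood of $\gamma_0$, and define $Q$ by replacing the sample mean in $Q_n$ with its expectation. We use the uniform law of large numbers: means of bounded iid functions that are continuous in a parameter converge uniformly in probability on a compact parameter space (Newey and McFadden, 1994, Lemma 2.4). Applying it for each $(t,\upsilon)$, and then using bounded convergence, gives
$$
E\sup_{\Theta\times\mathcal G}|Q_n-Q|\to0 .
$$

The function $Q$ is continuous. The set $\Theta_0=\{\theta:Q(\theta,\gamma_0)=0\}$ consists of the structures that reproduce the characteristic function of $(Y,T)$, and it contains the true structure. Since $\hat\theta$ minimizes $Q_n(\cdot,\hat\gamma)$, we have $Q(\hat\theta,\gamma_0)\to_p0$. By compactness, the distance from $\hat\theta$ to $\Theta_0$ tends to zero in probability.

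Let $\nu_{\theta,\gamma}$ and $p_{\theta,\gamma}$ be the numerator and denominator in (2), and let $\nu$ and $p$ be their true values. Scores lie in $[0,1]$, so
$$
p\,|TE_{\theta,\gamma}-TE|\le|p_{\theta,\gamma}-p|+|\nu_{\theta,\gamma}-\nu| .
$$
It follows that
$$
\int|TE_{\theta,\gamma}-TE|\,dP\le\Delta(\theta,\gamma):=E\int\big(|p_{\theta,\gamma}-p|+|\nu_{\theta,\gamma}-\nu|\big)\,dy .
$$

Convolutions of densities that converge in $L^1$ with finite measures that converge weakly converge in $L^1$. By Assumption 2.4 and bounded convergence, $\Delta$ is therefore continuous, and hence uniformly continuous on $\Theta\times\mathcal G$. By Theorem 2.1(i), it vanishes on $\Theta_0\times\{\gamma_0\}$. Thus $\Delta(\hat\theta,\hat\gamma)\to_p0$. ∎
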